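# Lexicographic Linear Reinforcement Learning under a Margin Condition: Optimal Regret Exponents for Every Priority and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2025) give $\widetilde O(\sqrt K)$ regret bounds for linear reinforcement learning with $m$ lexicographically ordered objectives. They assume a bounded trade-off between objectives and ask whether this assumption can be removed. We determine the optimal rates when it is replaced by a margin condition with known exponent $\alpha>0$. Initial states are i.i.d., rewards are bounded and possibly random, and the linear model has known misspecification $\epsilon\le1/2$. Fix the dimension $d\ge4$, the horizon $H$, the number of objectives and the margin parameters. Then the minimax expected absolute regret of objective $i$ over $K$ episodes is, up to logarithmic factors,

$$K\left(K^{-\frac1{2+\alpha}}+\epsilon\right)^{(1+\alpha)\left(\frac{\alpha}{1+\alpha}\right)^{\min\{i-1,H\}}}.$$

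One polynomial-time algorithm attains this rate for all objectives at once. For $\alpha=1$ and $\epsilon=0$, the rates are $K^{1/3},K^{2/3},K^{5/6},K^{11/12},\dots$, and they stop deteriorating only at objective $H+1$. Thus the horizon changes the exponent of $K$. When $\epsilon=0$, the same exponents are lexicographically optimal for signed regret, and no algorithm attains them for two different values of $\alpha$ if $m\ge2$.

## 1. Introduction

Many sequential decision problems have several objectives with a strict order of importance. Lexicographic reinforcement learning (RL) models this order directly: each objective is optimized among the policies that are optimal for the preceding ones (Gábor et al., 1998; Skalse et al., 2022).

Xue et al. (2025) study this problem in linear Markov decision processes (MDPs). They assume that an action's gain in one objective is at most $\lambda$ times its largest loss in the preceding objectives. Their regret bound for objective $i$ is $\widetilde O(\Lambda^i(\lambda)(\sqrt{d^2H^4K}+\epsilon dH^2K))$, where $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. In this bound, the priority and the horizon affect only the coefficients of $\sqrt K$ and $\epsilon K$. Their closing question is whether comparable bounds hold without the trade-off assumption.

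The question matters because the assumption fails in simple continuous problems. Let the state $x$ be uniform on $[0,1]$, and let two actions pay $(x,0)$ and $(1/2,1)$. Just above $x=1/2$, an arbitrarily small loss in the first objective buys a unit gain in the second, so no finite $\lambda$ exists. Such states are rare, however: the deciding gap is at most $t$ with probability at most $2t$. A *margin condition*, which bounds this probability by $Ct^\alpha$, is the standard way to express this rarity.

We show that under a margin condition, priority and horizon jointly determine the exponent of the regret. Write

$$\rho=\frac{\alpha}{1+\alpha},\qquad \kappa_n=(1+\alpha)\rho^n,\qquad n_i=\min\{i-1,H\},\qquad \gamma_i=1-\frac{\kappa_{n_i}}{2+\alpha}.$$

For i.i.d. initial states and bounded random rewards, our contributions are as follows.

- **Upper bound.** Given $\alpha$, $\epsilon$ and $K$, one algorithm has expected absolute regret $\widetilde O(K^{\gamma_i}+K\epsilon^{\kappa_{n_i}})$ for every objective $i$. For fixed $\alpha$, the hidden factors are polynomial in $d,H,m$ and $C$.
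- **Lower bound.** Both exponents are optimal for $d\ge4$. For $\epsilon=0$, three states and two actions suffice.
- **Signed regret.** For $\epsilon=0$, the vector $(\gamma_1,\dots,\gamma_m)$ is also the lexicographically smallest attainable vector of exponents for the signed regret used by Xue et al.
- **Adaptation.** With two or more objectives, the optimal exponents cannot be attained without knowing $\alpha$.

*Table 1. Regret of objective $i$, showing the dependence on $K$ and $\epsilon$.*

| Source | Assumption | Regret |
|---|---|---|
| Xue et al. (2025), signed | Bounded trade-off | $\widetilde O(\sqrt K+\epsilon K)$ |
| This work, absolute | Margin, $H=1$, $i\ge2$ | $\widetilde\Theta(K^{2/(2+\alpha)}+\epsilon^{\alpha}K)$ |
| This work, absolute | Margin, any $H$ and $i$ | $\widetilde\Theta(K^{\gamma_i}+\epsilon^{\kappa_{n_i}}K)$ |

## 2. Related Work

### 2.1. Linear Reinforcement Learning and Margin Conditions

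Jin et al. (2020) proved $\sqrt K$ regret for linear MDPs, and He et al. (2023) obtained the optimal leading term. Margin conditions come from classification (Tsybakov, 2004; Audibert & Tsybakov, 2007). They give fast rates in single-objective RL (Farahmand, 2011; Hu et al., 2021) and linear contextual bandits (Papini et al., 2021). Our assumption is a finite-horizon lexicographic version of the condition of Hu et al.

The exponent $\gamma_1=1/(2+\alpha)$ is the familiar fast rate, and we claim no novelty for it. The power $\rho$ is also classical, since it converts excess risk into a probability of disagreement (Tsybakov, 2004). We show that lexicographic dynamic programming applies this conversion repeatedly, and that no learner can avoid the repetition.

Our algorithm borrows several tools. It rounds parameters as in Vial et al. (2022) and selects data as in Zhang et al. (2023). It plays the surviving action with the widest interval, as in Xu et al. (2021), and assigns extreme values to unresolved states, as in R-max (Brafman & Tennenholtz, 2002). Our analysis of widths resembles the clipping argument of Simchowitz & Jamieson (2019).

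### 2.2. Multi-objective Reinforcement Learning

Filtering actions one objective at a time, with a tolerance, appears in Wray et al. (2015), Skalse et al. (2022) and Xue et al. (2025). Tekin & Turgay (2018), Hüyük & Tekin (2021) and Xue et al. (2026) bound regret in prioritized bandit problems, which have no value backups through which errors could compound. Wu et al. (2021) study RL with weighted sums of objectives. We know of no earlier minimax rates for lexicographic MDPs under a margin condition. The closest work is Xue et al. (2025), whose framework we adopt. Our proofs do not use their theorems.

## 3. Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The symbol $c_\alpha$ denotes a positive constant that depends only on $\alpha$ and may change between statements.

**The Model.** A multi-objective MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $\mathbb P_1,\dots,\mathbb P_H$ and an initial distribution $\nu$. Taking $a$ at state $x$ and step $h$ yields an observed reward vector in $[0,1]^m$ with mean $(r_h^i(x,a))_{i\in[m]}$. Write $\mathcal T_h^if=r_h^i+\mathbb P_hf$.

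**Definition 1.** The MDP is *$\epsilon$-approximately linear* for a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if there are vectors $\theta_h^i$ and vector measures $\mu_h$ such that, for all $x,a,h,i$,

$$|r_h^i(x,a)-\langle\phi(x,a),\theta_h^i\rangle|\le\epsilon,\qquad \|\mathbb P_h(\cdot|x,a)-\langle\phi(x,a),\mu_h\rangle\|_1\le\epsilon .$$

We require $\|\phi\|\le1$, $\|\theta_h^i\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$.

Set $V^i_{*,H+1}=0$ and $\mathcal A^0_{*,h}(x)=\mathcal A$. Recursively define

$$Q^i_{*,h}=\mathcal T^i_hV^i_{*,h+1},\qquad V^i_{*,h}(x)=\max_{a\in\mathcal A^{i-1}_{*,h}(x)}Q^i_{*,h}(x,a),$$

and let $\mathcal A^i_{*,h}(x)$ be the set of maximizers. Put $\Delta^i_h(x,a)=V^i_{*,h}(x)-Q^i_{*,h}(x,a)\in[-H,H]$. For a policy $\pi:\mathcal S\times[H]\to\mathcal A$ with values $V^i_{\pi,h}$, telescoping gives

$$V^i_{*,1}(x)-V^i_{\pi,1}(x)=\mathbb E^\pi\Big[\sum_{h}\Delta_h^i(x_h,a_h)\,\Big|\,x_1=x\Big].\tag{1}$$

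Each vector $(\Delta^i_h(x,a))_i$ is lexicographically nonnegative. Hence $V_{*,1}$ is the value of a lexicographically optimal policy.

**The Learning Process.** In episode $k\in[K]$, the agent chooses a policy $\pi_k$, possibly at random, and follows it from a fresh state $x_{k,1}\sim\nu$. The *signed* and *absolute* regrets are

$$R^i=\sum_{k}\big(V^i_{*,1}-V^i_{\pi_k,1}\big)(x_{k,1}),\qquad \bar R^i=\sum_{k,h}|\Delta^i_h(x_{k,h},a_{k,h})|.$$

By (1), $|\mathbb ER^i|\le\mathbb E\bar R^i$.

**Definition 2.** The *deciding gap* of a state is

$$g_h(x)=\min\{\Delta_h^i(x,a): i\in[m],\ a\in\mathcal A^{i-1}_{*,h}(x)\setminus\mathcal A^i_{*,h}(x)\},\qquad\min\emptyset=\infty.$$

**Assumption 1 (Margin).** There are $\alpha>0$ and $C\ge1$ such that $\Pr^\pi(g_h(x_h)\le t)\le Ct^\alpha$ for all policies $\pi$, steps $h$ and $t>0$.

Exact ties are allowed, as they should be: without them, lower objectives would never influence the optimal policy. For fixed $d,H,m$ and $C$, let $\mathfrak M(\alpha,\epsilon)$ be the class of MDPs that satisfy Definition 1 and Assumption 1.

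## 4. Algorithm

**Initialization.** Set

$$\iota=\log(5dmHK^2),\qquad \beta=8H\sqrt{d(d+m)\iota},\qquad \eta=\max\Big\{\Big(\frac{d^2(d+m)\iota^2}{K}\Big)^{\frac1{2+\alpha}},\ 16\epsilon\sqrt{d\iota}\Big\}.$$

Objective $i$ at step $h$ has *level* $\ell(i,h)=\min\{i,H-h+1\}$. Level $\ell$ uses a tolerance and a width threshold,

$$\tau_\ell=4H^2\eta^{\rho^{\ell-1}},\qquad \omega_{\ell,h}=(2-h/H)\,\tau_\ell .$$

**Decision-making.** Algorithm 1 takes estimates $\underline Q_h^i\le\overline Q^i_h$ and processes the objectives in order. It explores at the first objective whose surviving intervals are too wide. Ties are broken by a fixed order on $\mathcal A$.

> **Algorithm 1: Filter at state $x$ and step $h$**
>
> 1. Set $\mathcal A^0=\mathcal A$. For all $i$, initialize $\overline V_h^i(x)=H-h+1$ and $\underline V_h^i(x)=0$.
> 2. For $i=1,\dots,m$, with $\ell=\ell(i,h)$:
>    - Set $\overline V^i_h(x)=\max_{a\in\mathcal A^{i-1}}\overline Q^i_h(x,a)$ and $\underline V^i_h(x)=\max_{a\in\mathcal A^{i-1}}\underline Q^i_h(x,a)$.
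>    - Set $\mathcal A^i=\{a\in\mathcal A^{i-1}:\overline Q^i_h(x,a)\ge\underline V^i_h(x)-\tau_\ell\}$.
>    - Set $W^i=\max_{a\in\mathcal A^i}(\overline Q^i_h-\underline Q^i_h)(x,a)$.
>    - If $W^i>\omega_{\ell,h}$, **halt** and return an action of $\mathcal A^i$ attaining $W^i$.
> 3. Return the first action of $\mathcal A^m$.

Objective $i$ is *reached* if the filter does not halt before $i$. It is *passed* if the filter does not halt at $i$ either. If $i$ is reached, the maximizer of $\overline Q^i_h$ over $\mathcal A^{i-1}$ survives. Therefore $\mathcal A^i$ is nonempty and

$$0\le\overline V^i_h(x)-\underline V^i_h(x)\le W^i.\tag{2}$$

**Policy Update.** Let $\operatorname{rd}$ round every entry to the nearest multiple of $1/(dK)$, with a fixed tie rule.

> **Algorithm 2: Learning with graded tolerances**
>
> Start with empty data sets $\mathcal D_1,\dots,\mathcal D_H$. In each episode:
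>
> 1. Set $\overline V^i_{H+1}=\underline V^i_{H+1}=0$. For $h=H,\dots,1$:
>    - Set $U_h=I+\sum_{(\phi,\tilde r,x')\in\mathcal D_h}\phi\phi^\top$, $\Gamma_h=\operatorname{rd}(\frac32U_h^{-1})$ and $b_h(x,a)=\beta\|\phi(x,a)\|_{\Gamma_h}$.
>    - For each $i$, set $\overline w_h^i=\operatorname{rd}\big(U_h^{-1}\sum_{\mathcal D_h}\phi\,(\tilde r^i+\overline V^i_{h+1}(x'))\big)$. Define $\underline w^i_h$ in the same way from $\underline V^i_{h+1}$.
>    - Let $\overline Q^i_h$ be $\langle\phi,\overline w^i_h\rangle+b_h+H\epsilon$, clipped to $[0,H-h+1]$.
>    - Let $\underline Q^i_h$ be $\langle\phi,\underline w^i_h\rangle-b_h-H\epsilon$, clipped to $[0,\overline Q^i_h]$.
>    - Define $\overline V^i_h$, $\underline V^i_h$ and $\pi_k(\cdot,h)$ by Algorithm 1.
> 2. Follow $\pi_k$. Add the feature, reward and next state observed at step $h$ to $\mathcal D_h$ if and only if $b_h(x_{k,h},a_{k,h})>H\eta/4$.

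## 5. Theoretical Guarantees

We state the upper bound first, followed by the lower bounds.

**Theorem 1.** *On every MDP in $\mathfrak M(\alpha,\epsilon)$, Algorithm 2 satisfies, for all $i\in[m]$,*

$$\mathbb E\bar R^i\le c_\alpha\,C\,H^{4+2\alpha}\,K\,\eta^{\kappa_{n_i}}.$$

**Theorem 2.** *Let $d\ge4$, $\epsilon\in[0,1/2]$ and $i\in[m]$, and put $\psi_i=K(K^{-1/(2+\alpha)}+\epsilon)^{\kappa_{n_i}}$. For every algorithm, there is a two-action MDP in $\mathfrak M(\alpha,\epsilon)$ on which*

$$|\mathbb ER^i|\ge c_\alpha\psi_i\qquad\text{and, if }i<m,\qquad\max\{\mathbb ER^i,\mathbb ER^{i+1}\}\ge c_\alpha\psi_i .$$

*If $\epsilon=0$, three states suffice. If $H\ge\max\{i,2\}$, the rewards can be deterministic.*

**Remark 1.** Theorems 1 and 2 give the minimax rate in the abstract. For $\epsilon=0$, absolute regret $\widetilde O(\sqrt K)$ is attainable for all objectives if and only if

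$$\frac{1+\alpha}{2+\alpha}\Big(\frac{\alpha}{1+\alpha}\Big)^{\min\{m-1,H\}}\ge\frac12 .$$

When $m\ge H+2$, the same criterion holds for signed regret, by Theorem 2 with $i=H+1$. Thus no fixed margin exponent preserves $\sqrt K$ regret for all $m$ and $H$. This does not contradict Xue et al. (2025), because our hard family needs a trade-off parameter that grows with $K$.

Signed regret can be negative, so one might lower it by sacrificing a higher-priority objective. The next theorem shows that such a sacrifice is necessary. Let $\mathcal R^i(K)$ be the supremum of an algorithm's $\mathbb ER^i$ over $\mathfrak M(\alpha,0)$, and define

$$\hat\gamma_i=\limsup_{K\to\infty}\frac{\log\max\{1,\mathcal R^i(K)\}}{\log K}.$$

**Theorem 3.** *Let $d\ge4$, $2\le i\le m$ and $n=n_i$. For every algorithm and every $\zeta\in(0,1/4]$,*

$$\mathcal R^n(K)\ge c_\alpha K\zeta^{\kappa_{n-1}}\qquad\text{or}\qquad\mathcal R^i(K)\ge c_\alpha\,\zeta^{\kappa_n}\min\{K,\zeta^{-2-\alpha}\}.\tag{3}$$

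*Consequently:*

1. *If $\hat\gamma_n\le\gamma_n$, then $\hat\gamma_i\ge\gamma_i$. The lexicographically smallest attainable vector $(\hat\gamma_1,\dots,\hat\gamma_m)$ is $(\gamma_1,\dots,\gamma_m)$.*
2. *If $\alpha'>\alpha$, no algorithm has both $\hat\gamma_1\le\frac1{2+\alpha}$ on $\mathfrak M(\alpha,0)$ and $\hat\gamma_2\le\frac2{2+\alpha'}$ on $\mathfrak M(\alpha',0)$.*

**Complexity Analysis.** The filter is evaluated only at current and stored states. Algorithm 2 therefore uses $O(KHd(d+m)(K|\mathcal A|+d))$ arithmetic operations in total.

**Further Improvements.** We have not optimized the factors in $d$, $H$ and $m$. If rewards are required to be deterministic, as in Xue et al. (2025), Theorem 1 still applies, but we claim a matching lower bound only for $H\ge\max\{i,2\}$.

## 6. Challenges and Key Techniques

### 6.1. Challenges

**Errors Grow across Priorities.** A scalar Bellman backup does not enlarge errors. A lexicographic backup can turn a tiny error in one objective into a unit error in the next. That error then becomes the deciding gap at an earlier step.

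**Example 1.** Take $\alpha=1$ and $\zeta\approx K^{-1/3}$. An outer state occurs with probability about $\sqrt\zeta$, and one of its actions leads to an inner state with probability $\sqrt\zeta$. At the inner state, a gap of $\zeta$ in objective 1 decides whether a reward in objective 2 should be collected. The inner state is visited about $K\zeta\approx\zeta^{-2}$ times, too few to settle this reliably. The outer action's value in objective 2 is therefore uncertain by about $\sqrt\zeta$, which the margin condition allows to be its deciding gap. Objective 3 is then at risk in about $K\sqrt\zeta=K^{5/6}$ episodes.

Appendix F iterates this construction while keeping all higher-priority values exactly tied.

**Ties Cannot Be Certified.** The learner cannot tell a tie from a very small gap. Hence the filter may discard the optimal action, and its intervals need not contain the optimal values. The usual invariant that the optimal action always survives is unavailable.

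### 6.2. Key Techniques

We treat separately the uncertainty that the learner can see and the errors that it cannot see. We suppress the episode index of estimates.

**Lemma 1.** *For each $k$, with probability at least $1-1/K$, the estimates of episode $k$ satisfy, for all $i,h,x,a$,*

$$0\le\overline Q^i_h-\mathcal T^i_h\overline V^i_{h+1}\le2b_h+2H\epsilon,\qquad 0\le\mathcal T^i_h\underline V^i_{h+1}-\underline Q^i_h\le2b_h+2H\epsilon.$$

Call this event $\mathcal E_k$. It is determined before episode $k$ starts. For a quantity $f$ evaluated along the trajectories, write $\Sigma[f]=\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\sum_hf_{k,h}$.

Visible uncertainty causes halts. If the filter halts at objective $i$, put $L_h(x)=\ell(i,h)$ and $W_h(x)=W^i$. If it does not halt, put $L_h(x)=\infty$ and $W_h(x)=0$. Define

$$J_\ell=1024K\tau_1^{1+\alpha}+H\,\Sigma[\mathbf 1\{L\le\ell\}].$$

**Lemma 2.** *If $\eta\le1$, then for every $\ell\ge1$,*

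$$J_\ell\le(1+2H^2/\tau_\ell)J_{\ell-1},\qquad\Sigma[W\mathbf 1\{L=\ell\}]\le5HJ_{\ell-1}.$$

Invisible errors are controlled by deterministic sets of states, used only in the analysis. Fix $n\ge0$ with $\tau_{n+1}\le H$. Set $B_{0,h}=\emptyset$, $u_{0,h}=0$ and $u_{\ell,H+1}=0$. For $1\le\ell\le n+1$, define

$$B_{\ell,h}=\{g_h\le6\tau_\ell\}\cup\Big\{u_{\ell-1,h}>\frac{\tau_\ell}{2H}\Big\},\qquad u_{\ell,h}(x)=\begin{cases}1,&x\in B_{\ell,h},\\ \max_a\mathbb P_hu_{\ell,h+1}(x,a),&\text{otherwise.}\end{cases}$$

Thus $u_{\ell,h}(x)$ is the largest probability of visiting $B_\ell$ from $(x,h)$. Since $\tau_\ell\le H$, we have $B_{\ell-1,h}\subseteq B_{\ell,h}$, and hence $u_{\ell-1,h}\le u_{\ell,h}$. Let $p_\ell=\int u_{\ell,1}\,d\nu$.

**Lemma 3.** *For $0\le\ell\le n+1$ and every policy, $\mathbb E^\pi u_{\ell,h}(x_h)\le p_\ell$. For $1\le\ell\le n+1$,*

$$p_\ell\le HC(6\tau_\ell)^\alpha+2Hp_{\ell-1}/\tau_\ell.$$

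**Lemma 4.** *Suppose that $\mathcal E_k$ holds and $n_i\le n$. Write $\ell=\ell(i,h)$ and $\ell'=\ell(i-1,h)$. At every state $x$:*

*(a) $\overline V^i_h\ge V^i_{*,h}-Hu_{\ell',h}$ and $\underline V^i_h\le V^i_{*,h}+Hu_{\ell',h}$.*

*(b) If $i$ is reached and $x\notin B_{\ell',h}$, then $0\le\Delta^i_h(x,a)\le2W^i+\tau_\ell+2Hu_{\ell-1,h}(x)$ for all $a\in\mathcal A^i$.*

*(c) If $i$ is passed and $x\notin B_{\ell,h}$, then $\mathcal A^i=\mathcal A^i_{*,h}(x)$.*

Lemmas 2 and 3 both lose a factor $1/\tau_\ell$ at level $\ell$. Balancing this loss against the margin term $\tau_\ell^\alpha$ gives our tolerances.

## 7. Conclusion and Future Work

Under a margin condition, each of the first $H$ moves down the priority order raises the optimal per-episode absolute regret to the power $\alpha/(1+\alpha)$. This applies to both statistical error and misspecification. The optimal dependence on $d$ and $H$ remains open. So does the full set of attainable signed exponents when higher-priority objectives may be sacrificed.

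## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Audibert, J.-Y. and Tsybakov, A. Fast learning rates for plug-in classifiers. Annals of Statistics, 2007.
- Brafman, R. and Tennenholtz, M. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- Farahmand, A. Action-gap phenomenon in reinforcement learning. NeurIPS, 2011.
- Gábor, Z., Kalmár, Z., and Szepesvári, C. Multi-criteria reinforcement learning. ICML, 1998.
- He, J., Zhao, H., Zhou, D., and Gu, Q. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- Hu, Y., Kallus, N., and Uehara, M. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479, 2021.
- Hüyük, A. and Tekin, C. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. Machine Learning, 2021.
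- Jin, C., Yang, Z., Wang, Z., and Jordan, M. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A., and Pirotta, M. Leveraging good representations in linear contextual bandits. ICML, 2021.
- Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
- Skalse, J., Hammond, L., Griffin, C., and Abate, A. Lexicographic multi-objective reinforcement learning. IJCAI, 2022.
- Tekin, C. and Turgay, E. Multi-objective contextual multi-armed bandit with a dominant objective. IEEE Transactions on Signal Processing, 2018.
- Tsybakov, A. Optimal aggregation of classifiers in statistical learning. Annals of Statistics, 2004.
- Vial, D., Parulekar, A., Shakkottai, S., and Srikant, R. Improved algorithms for misspecified linear Markov decision processes. AISTATS, 2022.
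- Wray, K., Zilberstein, S., and Mouaddib, A.-I. Multi-objective MDPs with conditional lexicographic reward preferences. AAAI, 2015.
- Wu, J., Braverman, V., and Yang, L. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
- Xu, H., Ma, T., and Du, S. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT, 2021.
- Xue, B., Bu, D., Cheng, J., Wan, Y., and Zhang, Q. Multi-objective linear reinforcement learning with lexicographic rewards. ICML, 2025.
- Xue, B., Cheng, J., Jing, H., Li, H., and Qiu, S. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.
- Zhang, W., He, J., Fan, Z., and Gu, Q. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. ICML, 2023.

## A. Proof of Theorem 1

Fix $i$ and put $n=n_i$. Let $C_0=\max\{1024,6^\alpha C\}$ and $q_\ell=C_0\tau_{\ell+1}^{1+\alpha}$. Since $q_n=C_0(4H^2)^{1+\alpha}\eta^{\kappa_n}$, it suffices to prove

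$$\mathbb E\bar R^i\le34H^2Kq_n.\tag{4}$$

If $\tau_{n+1}>H$, this follows from $\bar R^i\le KH^2$. So assume $\tau_{n+1}\le H$. Then $\eta<1$, and the tolerances increase with $\ell$.

The identity $\tau_{\ell+1}^{1+\alpha}=4H^2\tau_\ell^\alpha$ gives $q_\ell=4H^2q_{\ell-1}/\tau_\ell$. We have $J_0\le Kq_0$ and $p_0=0$. By induction, Lemmas 2 and 3 give, for $1\le\ell\le n+1$,

$$J_\ell\le Kq_\ell,\qquad\tau_\ell p_\ell\le3Hq_{\ell-1},\qquad p_\ell\le q_\ell.\tag{5}$$

We claim that on $\mathcal E_k$, the action $a=\pi_k(x,h)$ satisfies

$$|\Delta_h^i(x,a)|\le H\mathbf 1\{L_h\le n\}+3W_h\mathbf 1\{L_h=n+1\}+2Hu_{n,h}+5\tau_{n+1}u_{n+1,h}.\tag{6}$$

This is immediate if $L_h(x)\le n$ or $x\in B_{n,h}$. Otherwise $i$ is reached, because an earlier halt has level at most $n$. In particular, $a\in\mathcal A^i$. Since $\ell(i-1,h)\le n$, Lemma 4(b) applies, with $\ell=\ell(i,h)\le n+1$. There are two cases.

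- **The filter halts at $i$.** Then $\ell=n+1$ and $W_h>\tau_\ell$, so $|\Delta^i_h|\le3W_h+2Hu_{n,h}$.
- **Objective $i$ is passed.** If $x\notin B_{\ell,h}$, then $\Delta^i_h=0$ by Lemma 4(c). If $x\in B_{\ell,h}$, then $u_{n+1,h}=1$, and $W^i\le2\tau_\ell$ gives $|\Delta_h^i|\le5\tau_{n+1}+2Hu_{n,h}$.

This proves (6). Summing it and using Lemma 3 and (5),

$$\Sigma[|\Delta^i|]\le J_n+15HJ_n+2KH^2p_n+5KH\tau_{n+1}p_{n+1}\le33H^2Kq_n.$$

Episodes in which $\mathcal E_k$ fails contribute at most $H^2$ in expectation. Finally, $Kq_n\ge K\eta^{2+\alpha}\ge1$, which proves (4). ∎

## B. Proof of Lemma 1

Rounding changes $\frac32U_h^{-1}$ by at most $1/(2K)$ in operator norm, and $I\preceq U_h\preceq KI$. Hence $U_h^{-1}\preceq\Gamma_h\preceq2U_h^{-1}$. By Lemma 6, the bonuses of the samples stored at step $h$ satisfy

$$\sum_{k\text{ stored}}b_h(x_{k,h},a_{k,h})^2\le4\beta^2d\iota.\tag{7}$$

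Each of these bonuses exceeds $H\eta/4$. Therefore

$$H\epsilon\sqrt{|\mathcal D_h|}\le8\beta\epsilon\sqrt{d\iota}/\eta\le\beta/2.\tag{8}$$

Comparing the ridge objective with its value at zero shows that each unrounded weight vector has norm at most $H\sqrt K$. Every rounded vector or matrix entry thus lies in $[-2H\sqrt K,2H\sqrt K]$ and has at most $e^\iota$ possible values. The value functions of a step are determined by $d^2+2md$ such entries. So for each $(i,h)$, both $\overline V^i_{h+1}$ and $\underline V^i_{h+1}$ belong to a deterministic family of at most $2e^{\iota(d^2+2md)}$ functions with values in $[0,H-h]$. No continuity of these functions is needed.

Fix $i$, $h$ and a member $f$ of this family. Put $w_f=\theta^i_h+\int f\,d\mu_h$. Then $\|w_f\|\le H\sqrt d$, and the bias $e=\mathcal T_h^if-\langle\phi,w_f\rangle$ satisfies $|e|\le H\epsilon$.

The noise $\xi=\tilde r^i+f(x')-\mathcal T^i_hf(x,a)$ is conditionally centered and $(H/2)$-sub-Gaussian. Whether a sample is stored is decided before this noise is drawn. Apply Lemma 5, replacing unstored features by zero, and take a union bound over $i,h,f$. With probability at least $1-1/K$,

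$$\Big\|\sum_{\mathcal D_h}\phi\,\xi\Big\|^2_{U_h^{-1}}\le\frac{H^2\iota}2\Big(\frac d2+1+d^2+2md\Big)\le2H^2d(d+m)\iota .$$

If $\Phi$ is the matrix of stored features, then $\Phi U_h^{-1}\Phi^\top\preceq I$. By (8), this gives $\|\sum_{\mathcal D_h}\phi\,e\|_{U_h^{-1}}\le\beta/2$.

The unrounded estimate $\hat w_f$ satisfies

$$\hat w_f-w_f=U_h^{-1}\Big(\sum_{\mathcal D_h}\phi\,\xi+\sum_{\mathcal D_h}\phi\,e-w_f\Big).$$

Rounding changes a prediction by at most $\|\phi\|/(2K)\le\|\phi\|_{U_h^{-1}}$. Combining these bounds,

$$|\langle\phi,\operatorname{rd}\hat w_f\rangle-\mathcal T^i_hf|\le\Big(H\sqrt{2d(d+m)\iota}+\frac\beta2+H\sqrt d+1\Big)\|\phi\|_{U_h^{-1}}+H\epsilon\le b_h+H\epsilon.$$

This proves both claims before clipping. Clipping preserves the first because $\mathcal T^i_h\overline V^i_{h+1}\in[0,H-h+1]$. It preserves the second because $0\le\mathcal T_h^i\underline V^i_{h+1}\le\mathcal T^i_h\overline V^i_{h+1}\le\overline Q^i_h$. ∎

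## C. Proof of Lemma 2

Fix $\ell$, and define

$$s=\frac{\tau_\ell}{2H},\qquad Z_h=(W_h-\omega_{\ell,h})\mathbf 1\{L_h=\ell\}\ge0,\qquad y_h=4b_h\mathbf 1\{b_h>H\eta/4\}.$$

Set $Z_{H+1}=0$ and $L_{H+1}=\infty$. By (7), every run satisfies

$$\sum_{k,h}y_h(x_{k,h},a_{k,h})\le\frac{64\beta^2d\iota}{\eta}\le4096H^2K\eta^{1+\alpha}\le1024K\tau_1^{1+\alpha}.\tag{9}$$

Suppose that the filter halts at $(x,h)$ at an objective $i$ of level $\ell$. We claim that at every next state,

$$\overline V^i_{h+1}-\underline V^i_{h+1}\le\omega_{\ell,h+1}+Z_{h+1}+H\mathbf 1\{L_{h+1}<\ell\}.\tag{10}$$

For $h=H$, the left side is zero. For $h<H$, there are three cases.

- If $i$ is not reached, the halt has level at most $\min\{i-1,H-h\}=\ell-1$, and the last term suffices.
- If the filter halts at $i$, the level is at most $\ell$. If it is smaller, the last term suffices. If it equals $\ell$, use (2) and the definition of $Z_{h+1}$.
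- If $i$ is passed, (2) bounds the left side by $\omega_{\ell(i,h+1),h+1}\le\omega_{\ell,h+1}$.

On $\mathcal E_k$, Lemma 1 shows that the chosen action $a$ satisfies

$$W_h(x)\le4b_h(x,a)+4H\epsilon+\mathbb P_h(\overline V^i_{h+1}-\underline V^i_{h+1})(x,a).$$

We have $\omega_{\ell,h}-\omega_{\ell,h+1}=2s$. Also $s\ge2H\eta$ and $4\epsilon\le\eta$, so $4b_h+4H\epsilon-s\le y_h$. Together with (10), these facts give

$$Z_h(x)+s\mathbf 1\{L_h(x)=\ell\}\le y_h(x,a)+\mathbb P_h\big[Z_{h+1}+H\mathbf 1\{L_{h+1}<\ell\}\big](x,a).$$

This also holds when $L_h(x)\ne\ell$, since the left side is then zero. Take expectations, telescope from any step $h_0$, sum over episodes and use (9):

$$\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\Big(Z_{h_0}(x_{k,h_0})+s\sum_{h\ge h_0}\mathbf 1\{L_h(x_{k,h})=\ell\}\Big)\le J_{\ell-1}.$$

Taking $h_0=1$ gives $\Sigma[\mathbf 1\{L=\ell\}]\le2HJ_{\ell-1}/\tau_\ell$, which proves the first claim. Summing over $h_0$ gives $\Sigma[Z]\le HJ_{\ell-1}$. The second claim follows because $W_h\le Z_h+2\tau_\ell$ whenever $L_h=\ell$. ∎

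## D. Proof of Lemma 3

By definition, $u_{\ell,h}(x)\ge\mathbb P_hu_{\ell,h+1}(x,a)$ for all $x$ and $a$. Thus $u_{\ell,h}(x_h)$ is a nonnegative supermartingale with initial mean $p_\ell$ under every policy. This proves the first claim.

Now follow a policy that attains the maxima in the definition of $u_\ell$. It visits some $B_{\ell,h}$ with probability $p_\ell$. By Assumption 1, it meets a state with $g_h\le6\tau_\ell$ with probability at most $HC(6\tau_\ell)^\alpha$. By the maximal inequality for nonnegative supermartingales, $u_{\ell-1,h}(x_h)$ ever exceeds $\tau_\ell/(2H)$ with probability at most $2Hp_{\ell-1}/\tau_\ell$. A union bound finishes the proof. ∎

## E. Proof of Lemma 4

We use backward induction on $h$ and, within each step, forward induction on $i$. Note that $\ell(i-1,h+1)=\ell-1\le\ell'\le\ell$. Put $e=Hu_{\ell-1,h}(x)$.

Part (a) holds at step $h+1$, trivially so if $h=H$. With Lemma 1 and the supermartingale inequality of Appendix D, it gives

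$$\overline Q^i_h(x,a)\ge Q^i_{*,h}(x,a)-e,\qquad\underline Q^i_h(x,a)\le Q^i_{*,h}(x,a)+e.\tag{11}$$

**Part (a).** If $i$ is not reached, the estimates are $H-h+1$ and $0$, so (a) holds. If $x\in B_{\ell',h}$, it holds because $u_{\ell',h}(x)=1$. In the remaining case, $\mathcal A^{i-1}=\mathcal A^{i-1}_{*,h}(x)$, by (c) for $i-1$ or by definition when $i=1$. Maximizing (11) over this set gives

$$\overline V^i_h(x)\ge V^i_{*,h}(x)-e,\qquad\underline V^i_h(x)\le V^i_{*,h}(x)+e.\tag{12}$$

This proves (a), since $e\le Hu_{\ell',h}(x)$.

**Part (b).** We are in the last case above. Every $a\in\mathcal A^i$ therefore lies in $\mathcal A^{i-1}_{*,h}(x)$, so $\Delta^i_h(x,a)\ge0$. By (11), the definition of $\mathcal A^i$, (2) and (12),

$$Q^i_{*,h}(x,a)\ge\overline Q^i_h(x,a)-W^i-e\ge\underline V^i_h(x)-\tau_\ell-W^i-e\ge V^i_{*,h}(x)-\tau_\ell-2W^i-2e.$$

**Part (c).** Since $B_{\ell',h}\subseteq B_{\ell,h}$, both (b) and (12) apply. Moreover, $2e\le\tau_\ell$ and $W^i\le2\tau_\ell$. Every $a\in\mathcal A^i$ has $\Delta^i_h(x,a)\le6\tau_\ell<g_h(x)$, and hence belongs to $\mathcal A^i_{*,h}(x)$. Conversely, each $a\in\mathcal A^i_{*,h}(x)$ survives, because

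$$\overline Q^i_h(x,a)\ge V^i_{*,h}(x)-e\ge\underline V^i_h(x)-2e\ge\underline V^i_h(x)-\tau_\ell.\qquad∎$$

## F. Proofs of Theorems 2 and 3

**Construction.** Fix a depth $n\le\min\{H,m\}$, an index $i>n$, a scale $\zeta\in(0,1/4]$ and an even number $N$. Let $\mathbf e_j$ be the $j$-th unit vector of $\mathbb R^m$, with $\mathbf e_j=0$ for $j>m$. Put

$$t_j=\zeta^{\rho^{j-1}},\qquad\nu_0=(t_n/2)^\alpha.$$

Since $t_j^{1+\alpha}=t_{j-1}^\alpha$,

$$\nu_0\prod_{l=j+1}^nt_l=(t_j/2)^\alpha,\qquad\nu_0=2^{-\alpha}\zeta^{\kappa_n},\qquad\nu_0t_n=2^{-\alpha}\zeta^{\kappa_{n-1}}.\tag{13}$$

Let $c_1=1/2$ and $c_j=1$ for $j\ge2$. Define

$$\mathbf v_1=(\tfrac12+\zeta)\mathbf e_1,\qquad\mathbf v_j=t_j(\mathbf v_{j-1}+c_{j-1}\mathbf e_j).$$

Then $\mathbf v_j\in[0,1]^m$ is supported on the first $j$ coordinates. Let $\mathbf v=t_n\mathbf v_{n-1}$ if $n\ge2$, and $\mathbf v=\frac12\mathbf e_1$ if $n=1$.

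We define an MDP $\mathcal M_\sigma$ for $\sigma=0$ and for each *balanced* $\sigma\in\{\pm1\}^N$, meaning $\sum_z\sigma_z=0$. It has *live* states $z\in[N]$ and an absorbing state $\bot$ with zero reward. Whenever the process starts in or moves to a live state, that state is drawn uniformly and independently. The initial state is live with probability $\nu_0$. *Layer $j$* consists of the live states at step $n-j+1$.

There are two actions.

- **Stop** leads to $\bot$.
- **Go** in layer $j\ge2$ leads to a live state with probability $t_j$, and to $\bot$ otherwise. At state $z$ of layer 1, it tosses a coin with heads probability $\frac12+\zeta\sigma_z$, pays $\mathbf e_1$ on heads, and leads to $\bot$.

The actions also pay the following deterministic rewards.

| Layer | Stop | Go |
|---|---|---|
| $j<n$ | $\mathbf v_j$ | $\mathbf e_{j+1}$ |
| $n$ | $\mathbf v+\mathbf e_i$ | $\mathbf e_{i+1}$ |

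All unspecified moves pay zero and lead to $\bot$.

If $n<H$, the rewards can be made deterministic. Let heads lead to a live state at step $n+1$, and defer its reward $\mathbf e_1$ to that state, where both actions pay it. Everything below applies to both versions.

**Optimal values.** We claim that for $j<n$, the optimal value averaged over layer $j$ is $\mathbf v_j$ in $\mathcal M_0$, and $\mathbf v_j+c_j\mathbf e_{j+1}$ in a balanced model.

In layer 1, go ties with stop in objective 1 when $\sigma_z=1$, and then wins in objective 2. Otherwise stop wins by at least $\zeta$. This proves the claim for $j=1$.

For $2\le j<n$, go has value $t_j\mathbf v_{j-1}+\mathbf e_{j+1}$ in $\mathcal M_0$. It ties with stop in the first $j-1$ objectives and loses by $t_jc_{j-1}$ in objective $j$. In a balanced model, go has value $\mathbf v_j+\mathbf e_{j+1}$ and wins by $1$ in objective $j+1$. This proves the claim.

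Now consider layer $n$. In $\mathcal M_0$, go has value $\mathbf v+\mathbf e_{i+1}$, so stop is optimal. In a balanced model, the value of go has the additional term $t_nc_{n-1}\mathbf e_n$ if $n\ge2$, and $\zeta\sigma_z\mathbf e_1$ if $n=1$. Go is then optimal on a fraction $\chi$ of the layer, where $\chi=1$ if $n\ge2$ and $\chi=1/2$ if $n=1$.

**Margin.** Every deciding gap in layer $j$ is at least $t_j/2$. By (13), any policy reaches that layer with probability at most $(t_j/2)^\alpha$. All other reachable states have infinite gap. Hence Assumption 1 holds with $C=1$ in every model.

**Features.** Assign one unit vector of $\mathbb R^4$ to $\bot$ and a second to stop at live states.

- For $N=2$, assign the remaining two unit vectors to go at $z=1$ and $z=2$. Every model is then exactly linear.
- For larger $N$, assign the third unit vector to go at every live state. Then $\mathcal M_0$ is linear, and its parameters show that every $\mathcal M_\sigma$ is $2\zeta$-approximately linear.

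The coordinates of $\theta_h^i$ lie in $[0,1]$, and those of $\mu_h$ are probability measures or zero. So the norm bounds hold. For $d>4$, pad with zeros.

**Regret.** Draw a balanced $\sigma$ uniformly. Under $\Pr_1$ the agent faces $\mathcal M_\sigma$, and under $\Pr_0$ it faces $\mathcal M_0$. Let $F$ be the fraction of pairs $(k,z)\in[K]\times[N]$ with $\pi_k(z,1)=\text{go}$.

Objectives $i$ and $i+1$ are paid only at step 1. Whenever these objectives exist,

$$\mathbb E_0R^i=K\nu_0\mathbb E_0F,\qquad-\mathbb E_1R^i=\mathbb E_1R^{i+1}=K\nu_0(\chi-\mathbb E_1F).\tag{14}$$

The second identity also holds conditionally on each $\sigma$. In addition,

$$\mathbb E_1R^n\ge K\nu_0t_n(\tfrac12-\mathbb E_1F).\tag{15}$$

To see this for $n\ge2$, note that objective $n$ is paid only by go in layer $n-1$. In expectation, the optimal policy earns at least $t_n/2$ per live start, while the agent earns at most $t_n$ per go in layer $n$.

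For $n=1$, let $F'$ be the fraction of pairs $(k,z)$ at which $\pi_k(z,1)$ violates the rule "go exactly when $\sigma_z=1$". Then $\mathbb E_1R^1=K\nu_0\zeta\,\mathbb E_1F'$ and $F'\ge\frac12-F$, which gives (15).

**Indistinguishability.** Draw an extra uniform $z_0\in[N]$. Let $\delta$ be the total variation distance between the laws of $(\text{history},z_0,\sigma_{z_0})$ under $\Pr_0$ and $\Pr_1$, where the history includes the chosen policies. Since $\mathbb E_0F'=1/2$,

$$\mathbb E_1F\le\mathbb E_0F+\delta,\qquad\mathbb E_1F'\ge\tfrac12-\delta.\tag{16}$$

The models differ only in their coins. One toss has divergence $\operatorname{kl}(\frac12,\frac12\pm\zeta)=-\frac12\log(1-4\zeta^2)\le3\zeta^2$. By (13), the expected number of tosses under $\Pr_0$ is at most $K\zeta^\alpha\mathbb E_0F$. The chain rule and Pinsker's inequality, applied for each $\sigma$, give

$$\delta\le\sqrt{\tfrac32K\zeta^{2+\alpha}\,\mathbb E_0F}.\tag{17}$$

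We also claim that $\delta\to0$ as $N\to\infty$ with $K$ fixed, uniformly over algorithms. Draw in advance the state $z_k$ and the coin that episode $k$ would use in layer 1. The states $z_0,\dots,z_K$ are distinct with probability tending to one. Given that they are distinct, their signs are sampled without replacement from a balanced population, and so converge in total variation to independent fair signs. With independent fair signs, the coins are independent, fair, and independent of $(z_0,\dots,z_K,\sigma_{z_0})$. This is their law under $\Pr_0$. The history is a function of these variables and of independent randomness common to both models, which proves the claim.

**Proof of Theorem 2.** Take $\zeta=\max\{K^{-1/(2+\alpha)}/16,\ \epsilon/2\}$. If the first term attains the maximum, use $N=2$ and (17). Otherwise, take $N$ sufficiently large. In both cases, all models lie in $\mathfrak M(\alpha,\epsilon)$ and $\delta\le1/8$.

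For an objective $i\ge2$, use depth $n=n_i$. If $\mathbb E_0F\ge1/8$, then $\mathbb E_0R^i\ge K\nu_0/8$ by (14). Otherwise $\mathbb E_1F\le1/4$ by (16). Some balanced model then has $\mathbb ER^i\le-K\nu_0/4$ and, if $i<m$, also $\mathbb ER^{i+1}\ge K\nu_0/4$.

For objective 1, use the construction with $n=1$ and index $2$. By (16), $\mathbb E_1R^1\ge\frac38K\nu_0\zeta$.

The theorem follows from (13), because $\zeta\ge(K^{-1/(2+\alpha)}+\epsilon)/18$ and every $\kappa_j\le1+\alpha$. If $H\ge\max\{i,2\}$, the depth used is less than $H$, so the deterministic version is available. ∎

**Proof of Theorem 3.** Use $N=2$. If $\mathbb E_0F\le\frac1{100}\min\{1,(K\zeta^{2+\alpha})^{-1}\}$, then (17) gives $\delta\le1/8$, so $\mathbb E_1F\le1/4$. The first alternative of (3) follows from (13) and (15). Otherwise, (13) and (14) give the second alternative, on the model $\mathcal M_0$.

For statement 1, take $\zeta=K^{-s}$ with $0<s<1/(2+\alpha)$. The first alternative has exponent $1-s\kappa_{n-1}>\gamma_n$, so it fails for all large $K$. The second gives $\hat\gamma_i\ge s(2+\alpha-\kappa_n)$. Letting $s\uparrow1/(2+\alpha)$ yields $\hat\gamma_i\ge\gamma_i$. Theorem 2 gives $\hat\gamma_1\ge\gamma_1$. Since $n_i<i$, the first coordinate at which $\hat\gamma$ differs from $\gamma$ must be larger. Theorem 1 shows that $\gamma$ is attained.

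For statement 2, take $n=1$, $i=2$ and $\zeta=K^{-s}$ with $\frac1{2+\alpha'}<s<\frac1{2+\alpha}$. The first alternative has exponent $1-s(1+\alpha)>\frac1{2+\alpha}$. So if $\hat\gamma_1\le\frac1{2+\alpha}$, the second alternative gives $\mathbb E_0R^2\ge c_\alpha K^{2s}$ for all large $K$. For $n=1$, every deciding gap of $\mathcal M_0$ is at least $1$, so $\mathcal M_0\in\mathfrak M(\alpha',0)$. On that class, $\hat\gamma_2\ge2s>\frac2{2+\alpha'}$. ∎

## G. Auxiliary Lemmas

Both lemmas are from Abbasi-Yadkori et al. (2011). Let $U_t=I+\sum_{s\le t}\phi_s\phi_s^\top$, where $\phi_s\in\mathbb R^d$.

**Lemma 5** (their Theorem 1). *Suppose that $\phi_t$ is predictable and that $\xi_t$ is adapted, conditionally centered and conditionally $R$-sub-Gaussian. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{s\le t}\phi_s\xi_s\Big\|^2_{U_t^{-1}}\le2R^2\log\frac{\sqrt{\det U_t}}{\delta}.$$

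**Lemma 6** (their Lemmas 10 and 11). *If $\|\phi_s\|\le1$ for all $s$, then*

$$\sum_{s\le t}\|\phi_s\|^2_{U_{s-1}^{-1}}\le2\log\det U_t\le2d\log(1+t/d).$$
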